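\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\algone}{\texttt{D-SUM}}
\newcommand{\algtwo}{\texttt{GT-DSUM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof of Decentralized SGD with Unified Momentum\\ for Non-Convex Models and Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training commonly combines momentum, local steps and gossip. Du and Ni state non-convex convergence theorems for two such algorithms, \algone{} and \algtwo{}. We observe that no parameters satisfy the hypotheses of either theorem, so both are vacuously true, and that both inequalities become false if the impossible conditions are merely deleted. We then prove corrected bounds for every learning rate, momentum parameter and spectral gap. One argument of about a page covers both algorithms. It writes the iterates as a sum of delayed gradients and applies the triangle inequality to the whole trajectory. For small learning rates and one local step, it gives the original inequalities with a change in the consensus term only. For \algone{}, it also gives linear speedup in the number of workers.
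\end{abstract}

\section{Introduction}

Decentralized learning replaces the parameter server by gossip between neighboring workers~\cite{lian}. In practice, each worker also uses momentum and takes several local steps between two communications. Du and Ni~\cite{du} combine these ingredients in \algone{}, which runs the stochastic unified momentum (SUM) update of~\cite{yang} on every worker, and in \algtwo{}, which adds a gradient tracker. Their main results are a convergence theorem for each algorithm.\footnote{All our statements about~\cite{du} concern the arXiv text of March 2023. We have not examined any later version.}

A reader looking for a short proof meets two obstacles.
$\bullet$ \textit{The available analyses proceed case by case.} Yu, Jin and Yang~\cite{yu} give separate theorems for heavy ball with periodic exact averaging, for Nesterov's momentum with periodic exact averaging, and for gossip without local steps. Gossip and local steps are combined for heavy ball in~\cite{gao} and for Nesterov's momentum in~\cite{singh}, in algorithms that do not exchange the momentum buffer. The unified analyses~\cite{yang,wang} concern one machine. The only argument we know for \algone{} in general is that of~\cite{du}. It uses a two-step recursion for the squared consensus error and, for \algtwo{}, three more lemmas and a second descent analysis.
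$\bullet$ \textit{The theorems of~\cite{du} need repair.} Their recursions are required to contract, but the coefficients always exceed one. The printed statements therefore have a one-line proof that says nothing about the algorithms.

We solve the momentum recursion exactly before estimating anything. Momentum then only gives each past gradient a bounded scalar weight. We measure whole trajectories in a norm that delay cannot increase, so that the effects of momentum and of gossip each reduce to a geometric series. This removes the consensus recursion, the rearrangement of double sums and the distinction between types of momentum.

The tools are known, and our contribution is their arrangement. The closest argument is that of~\cite{yu}, whose plan we keep: descend along a virtual sequence, bound its distance to the average model, and unroll the consensus error. The virtual sequence comes from~\cite{ghadimi,yang}. Splitting the consensus error into noise and drift follows~\cite{lian,yu}, and treating a local step as gossip with the identity follows~\cite{koloskova}. Estimating norms of whole sequences is the small-gain method, used for gradient tracking in~\cite{nedic}. Our triangle inequality over delays is the usual proof of Young's convolution inequality.

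Our \textbf{main contributions} are these:
\begin{itemize}
\item We settle both theorems of~\cite{du} as printed (Proposition~\ref{prop:empty}).
\item We give a short, self-contained proof of a bound for \algone{} with no restriction on its parameters (Theorem~\ref{thm:one}).
\item We view \algtwo{} as \algone{} with biased gradients. The same proof then applies, with no analysis of the tracker's recursion (Theorem~\ref{thm:two}).
\item We show on one explicit instance why our bounds have to depart from the printed ones (Section~\ref{sec:eval}).
\end{itemize}

\section{The Unified Analysis}

We first write the two algorithms as one matrix recursion, and then state the assumptions and the results.

\subsection{Notation and Preliminary}

There are $n$ workers, who minimize $f=\frac1n\sum_i f_i$ over $\mathbb{R}^d$ from a common point $\mb{x}_0$. The minimum $f^*$ is finite, and $\Delta=f(\mb{x}_0)-f^*$. Worker $i$ draws unbiased estimates $\nabla F_i(\mb{x},\xi)$ of $\nabla f_i(\mb{x})$, with samples independent across workers and steps.

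A run has $T$ epochs of $K$ local steps. We number its $N=KT$ steps by $k=0,\dots,N-1$. The vectors $\mb{a}_{i,k}$ of the workers form the columns of $\mb{A}_k\in\mathbb{R}^{d\times n}$, and $\bar{\mb{a}}_k$ is their mean. Put $\mb{J}=\frac1n\mb{1}\mb{1}^\top$, $\mb{P}=\mb{I}-\mb{J}$ and $\bar{\mb{A}}=\mb{A}\mb{J}$. We write $a_+=\max\{a,0\}$ and use $0^0=1$. The stationarity measure and the consensus error are
\[
\Gamma=\frac1N\sum_{k<N}\E\|\nabla f(\bx_k)\|^2,
\qquad
\Xi=\Big(\frac1{nN}\sum_{k<N}\E\|\mb{X}_k-\bar{\mb{X}}_k\|_F^2\Big)^{1/2}.
\]

\subsection{\algone{} Algorithm}

Fix $\eta>0$, $\alpha\ge0$ and $\beta\in[0,1)$. A SUM step in direction $\mb{m}$ is
\[
\mb{v}^+=\mb{x}-\alpha\eta\mb{m},\qquad \mb{x}^+=\mb{x}-\eta\mb{m}+\beta(\mb{v}^+-\mb{v}).
\]
Heavy ball is $\alpha=0$, and Nesterov's momentum is $\alpha=1$. Both $\mb{x}$ and $\mb{v}$ are gossiped at the end of each epoch. Let $\mb{W}_k$ be that epoch's mixing matrix when $K$ divides $k+1$, and $\mb{I}$ otherwise. Then $\mb{X}_0=\mb{V}_0=\mb{x}_0\mb{1}^\top$ and
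\begin{equation}\label{eq:rec}
\begin{aligned}
\mb{V}_{k+1}&=(\mb{X}_k-\alpha\eta\mb{M}_k)\mb{W}_k,\\
\mb{X}_{k+1}&=\big((1+\beta)\mb{X}_k-\beta\mb{V}_k-(1+\alpha\beta)\eta\mb{M}_k\big)\mb{W}_k.
\end{aligned}
\end{equation}
\algone{} uses the directions $\mb{m}_{i,k}=\mb{g}_{i,k}:=\nabla F_i(\mb{x}_{i,k},\xi_{i,k})$.

\subsection{\algtwo{} Algorithm}

As in Theorem~2 of~\cite{du}, we take $K=1$. For $\lambda\in[0,1]$, \algtwo{} runs (\ref{eq:rec}) with
\[
\mb{m}_{i,k}=\lambda\mb{g}_{i,k}+(1-\lambda)\mb{y}_{i,k},\qquad
\mb{Y}_{k+1}=(\mb{Y}_k+\mb{D}_k-\mb{D}_{k-1})\mb{W}_k,
\]
where $\mb{y}_{i,0}=\mb{g}_{i,0}$, $\mb{D}_k=(\mb{X}_k-\mb{X}_{k+1})/\eta$ and $\mb{D}_{-1}=\mb{0}$.

\subsection{Theoretical Analysis}

We use the four assumptions of~\cite{du}. Their first assumption displays the Lipschitz inequality for $f$, but their proofs apply it to each $f_i$, and we read it in that sense.

\begin{assumption}[Smoothness]\label{as:L}
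Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{as:var}
For all $i$ and $\mb{x}$, $\E\|\nabla F_i(\mb{x},\xi)-\nabla f_i(\mb{x})\|^2\le\sigma^2$ and $\frac1n\sum_j\|\nabla f_j(\mb{x})-\nabla f(\mb{x})\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:G}
For all $i$ and $\mb{x}$, $\E\|\nabla F_i(\mb{x},\xi)\|^2\le G^2$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:W}
There is $\rho\in(0,1]$ such that each epoch's mixing matrix $\mb{W}$ is symmetric, doubly stochastic, and satisfies $\E\|\mb{Z}\mb{W}\mb{P}\|_F^2\le(1-\rho)\|\mb{Z}\mb{P}\|_F^2$ for all $\mb{Z}$. If these matrices are random, they are independent of each other and of the samples.
\end{assumption}

As in~\cite{du}, let $\tilde\eta=\eta/(1-\beta)$, $\hat\eta=((1-\beta)\alpha-1)\eta$ and $\beta_0=\max\{1+\beta,1+\alpha\beta\}$. Our bounds also involve
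\[
\kappa=L\tilde\eta+\frac{2\beta^2\hat\eta^2L^2}{(1-\beta)^4},\qquad
\omega=\max\{\tilde\eta,(1+\alpha\beta)\eta\},\qquad
B=\omega\Big(\sigma\sqrt{K/\rho-1}+\frac{2K\zeta}{\rho}\Big).
\]

\subsubsection{Convergence Analysis of \algone{}}

Theorem~1 of~\cite{du} assumes $\eta\le\frac{\rho}{5L}$ and $\frac{4-\rho}{2}<\beta_0^{-2}$, and concludes that
\begin{equation}\label{eq:printed}
\Gamma\le\frac{2\Delta}{\tilde\eta KT}+\frac{2\beta^2\hat\eta^2L^2G^2}{n(1-\beta)^4}+\frac{2L^2C_1}{n^2(1-Q_1)}+\frac Ln\big(\sigma^2+2\tilde\eta G^2+3\sigma^2\tilde\eta\big),
\end{equation}
where $Q_1=2\beta_0^2(1-\rho/4)$ and $C_1=24\eta^2\beta_0^2\zeta^2/\rho+4(1-\rho)(1+2\alpha\beta+2\alpha^2\beta^2)\eta^2\sigma^2$. The hypotheses of their Theorem~2, on \algtwo{}, include $4\beta_0^2(1-\rho/4)<1$.

\begin{proposition}\label{prop:empty}
Theorems 1 and 2 of~\cite{du} hold vacuously.
\end{proposition}
\begin{proof}
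They require $Q_1<1$ and $Q_1<\frac12$ respectively, whereas $\beta_0\ge1$ and $\rho\le1$ give $Q_1\ge\frac32$.
\end{proof}

The real task is thus to prove a bound without this hypothesis. The following one is proved in Appendix~\ref{app:one}.

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:L}--\ref{as:W}, for all $\eta>0$, $\alpha\ge0$, $\beta\in[0,1)$ and $K,T\ge1$, \algone{} satisfies
\[
\Gamma\le\frac{2\Delta}{\tilde\eta KT}+\frac{\kappa\sigma^2}{n}+\big(\kappa-\tfrac12\big)_+G^2+L^2\Xi^2,
\qquad \Xi\le\frac{2K\omega G}{\rho}.
\]
If $K\omega\le\frac{\rho}{5L}$, then also $\Xi\le\frac53B$.
\end{theorem}

\begin{remark}[The printed bound]
Let $K=1$, $\omega\le\frac{\rho}{5L}$ and $\kappa\le\frac12$. Then (\ref{eq:printed}) holds with its negative denominator $n^2(1-Q_1)$ replaced by $\rho(1-\beta)^2$. Indeed, Theorem~\ref{thm:one} applies with $\min\{\sigma,G\}$ in place of $\sigma$, so its noise term is at most the sum of the second and fourth terms of (\ref{eq:printed}). Moreover, $\omega\le(1+\alpha\beta)\tilde\eta$ gives
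\[
\Xi^2\le\frac{50}{9}\,\omega^2\Big(\frac{(1-\rho)\sigma^2}{\rho}+\frac{4\zeta^2}{\rho^2}\Big)\le\frac{2C_1}{\rho(1-\beta)^2}.
\]
\end{remark}

\begin{remark}[Linear speedup]
The term $L\sigma^2/n$ of (\ref{eq:printed}), which does not vanish with $\eta$, is absent from Theorem~\ref{thm:one}. Take $\tilde\eta=\sqrt{n/N}/L$, with $N$ large enough that $\kappa\le\frac12$ and $K\omega\le\frac{\rho}{5L}$. With a constant depending only on $\alpha$ and $\beta$,
\[
\Gamma=\mathcal{O}\Big(\frac{L\Delta+\sigma^2}{\sqrt{nN}}+\frac nN\Big(\frac{K\sigma^2}{\rho}+\frac{K^2\zeta^2}{\rho^2}\Big)\Big).
\]
\end{remark}

\subsubsection{Convergence Analysis of \algtwo{}}

Du and Ni assume that the tracker is accurate; this is their Proposition~1. We make the same assumption, and do not claim that the algorithm makes $\epsilon$ small.

\begin{assumption}[Tracking]\label{as:y}
For all $i$ and $k$, $\E\|\mb{y}_{i,k}-\nabla f(\mb{x}_{i,k})\|^2\le\epsilon^2$.
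\end{assumption}

\begin{theorem}\label{thm:two}
Let $K=1$ and $\delta=(1-\lambda)\epsilon$. Under Assumptions~\ref{as:L}--\ref{as:y}, for all $\eta>0$, $\alpha\ge0$, $\beta\in[0,1)$, $\lambda\in[0,1]$ and $T\ge1$, \algtwo{} satisfies
\[
\Gamma\le\frac{2\Delta}{\tilde\eta T}+\frac{\kappa\sigma^2}{n}+\big(\kappa-\tfrac12\big)_+(G+\delta)^2+(L\Xi+\delta)^2,
\qquad \Xi\le\frac{2\omega(G+\delta)}{\rho}.
\]
If $\omega\le\frac{\rho}{5L}$, then also $L\Xi+\delta\le\frac53(LB+\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:two}.

\begin{remark}[The printed bound]\label{rem:gt}
In Theorem~2 of~\cite{du}, replace the impossible condition by $\kappa\le\frac12$. The remaining conditions force $\lambda>\frac12$ and make the printed right-hand side at least
\[
\frac{2\Delta}{\tilde\eta T}+\frac{4\lambda^2\sigma^2}{n}+\frac{12L^2V_{\max}}{n}+8(1-\lambda^2)\epsilon^2.
\]
Take $V_{\max}=\max_{k<T}\E(\|\mb{X}_k\mb{P}\|_F^2+\|\mb{Y}_k\mb{P}\|_F^2)$, as their proof does; their statement has an extra factor $1/n$ in this definition. Then $\Xi^2\le V_{\max}/n$, while Theorem~\ref{thm:two} gives $\Gamma\le\frac{2\Delta}{\tilde\eta T}+\frac{\sigma^2}{2n}+2L^2\Xi^2+2\delta^2$. Their inequality follows term by term.
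\end{remark}

\section{Evaluation}\label{sec:eval}

Theorem~\ref{thm:one} has three features that (\ref{eq:printed}) lacks: an extra term for large $\kappa$, a consensus term that does not decay with $n$, and a dependence of that term on $K$. An exact calculation shows that none of them can simply be removed. The proofs of the theorems do not use this section.

\subsection{Methodology}

Let $d=1$, $x_0=1$, $\psi(x)=\max\{-1,\min\{x,1\}\}$, and let $n$ be even. Half of the workers have $f_i'=\psi+1$ and the others have $f_i'=-1$. Gradients are exact. Then $f'=\psi/2$ and $\Delta=\frac14$, and Assumptions~\ref{as:L}--\ref{as:G} hold with $L=1$, $G=2$, $\zeta=\frac32$ and any $\sigma>0$. In the runs below, $\Gamma$ does not depend on $n$. In contrast, every term of (\ref{eq:printed}) but the first vanishes as $n\to\infty$, even if $1-Q_1$ is replaced by a positive constant.

\subsection{Evaluation Results}

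\para{Effect of momentum.}
Take $K=T=1$, $\mb{W}=\mb{J}$, $\rho=1$, $\eta=\frac15$ and $\beta=0.95$. Then $\eta\le\frac{\rho}{5L}$ and $\Xi=0$, but $\Gamma=\frac14$ exceeds $2\Delta/\tilde\eta=\frac18$. So the printed range of learning rates requires a term that survives as $n\to\infty$, even under exact consensus.

\para{Scalability.}
Take $\beta=0$, $K=1$, $\eta\le1$ and $\mb{W}=\frac14\mb{I}+\frac34\mb{J}$, so that $\rho=\frac{15}{16}$. The two groups sit at $\bar x_k-e_k$ and $\bar x_k+e_k$, where $e_0=0$ and
\[
\bar x_{k+1}=\bar x_k-\tfrac\eta2\psi(\bar x_k-e_k),\qquad
e_{k+1}=\tfrac14\big(e_k+\eta+\tfrac\eta2\psi(\bar x_k-e_k)\big).
\]
Since $\psi\ge-1$, we have $e_k\ge\eta/8$ for $k\ge1$. The map $(x,e)\mapsto x-\frac\eta2\psi(x-e)$ is nondecreasing in both variables and sends $(\eta/8,\eta/8)$ to $\eta/8$. As $\bar x_1=1-\eta/2\ge\eta/8$, induction gives $\bar x_k\ge\eta/8$ for all $k$. Hence $\Gamma\ge\eta^2/256$ for all $n$ and $T$. Taking $T$ large and then $n$ large shows that the consensus term cannot vanish as $n\to\infty$.

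This is also a run of \algtwo{} with $\lambda=1$. For $\eta\le\rho/12$, it meets every condition of Theorem~2 of~\cite{du} except the impossible one, and the $\epsilon$ terms of that theorem are zero. With the extra $1/n$ in $V_{\max}$, its bound tends to $2\Delta/(\eta T)$ as $n\to\infty$ and fails in the same way.

\para{Effect of local updates.}
Take $\beta=0$, $T=1$ and any $\eta\le1$. The first group stays in $[-1,1]$, while the second is at $1+k\eta$. Thus $\Gamma\to\frac14$ as $K\to\infty$, so the consensus term cannot be $\mathcal{O}(\eta^2)$ uniformly in $K$.

\section{Conclusion}

The theorems of Du and Ni are vacuous as printed, and their inequalities cannot be kept unchanged. Corrected bounds hold for all parameters. For both algorithms, they follow from one formula for the iterates, one descent inequality and the triangle inequality.

\appendix

\section{Prerequisite}

For sequences of random $d\times n$ matrices, extended by zero to $k<0$, define
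\[
\langle\mb{A},\mb{A}'\rangle=\frac1{nN}\sum_{k<N}\E\operatorname{tr}(\mb{A}_k^\top\mb{A}'_k),\qquad \tn{\mb{A}}^2=\langle\mb{A},\mb{A}\rangle.
\]
We identify a vector with the matrix whose $n$ columns all equal it. Thus $\Gamma=\tn{\nabla f(\bx)}^2$ and $\Xi=\tn{\mb{X}\mb{P}}$. Write $\mb{M}_k=\mb{H}_k+\mb{U}_k$, where $\mb{H}_k$ is the expectation of $\mb{M}_k$ given all mixing matrices and the samples before step $k$. Let $\Phi_{k,s}=\mb{W}_{k-s}\cdots\mb{W}_{k-1}$. Three facts hold for both algorithms.

\begin{itemize}
\item \textbf{Fact 1.} The norm does not increase under the projections $\mb{J}$ and $\mb{P}$, or under a delay $\mb{A}\mapsto(\mb{A}_{k-s})_k$.

\item \textbf{Fact 2.} The columns of $\mb{U}_k$ are the workers' gradient noises, multiplied by $1$ or $\lambda$. They are conditionally independent and centered, so $\tn{\mb{U}}\le\sigma$ and $\tn{\bar{\mb{H}}}^2\le\tn{\bar{\mb{M}}}^2\le\tn{\bar{\mb{H}}}^2+\sigma^2/n$.

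\item \textbf{Fact 3.} For $\mb{A}\in\{\mb{M},\mb{H},\mb{U}\}$, let $S_s\mb{A}=(\mb{A}_{k-s}\Phi_{k,s}\mb{P})_k$. The product $\Phi_{k,s}$ contains at least $\lfloor s/K\rfloor$ gossip steps and is independent of $\mb{A}_{k-s}$. So Assumption~\ref{as:W} gives $\tn{S_s\mb{A}}\le q_s\tn{\mb{A}\mb{P}}$ with $q_s=(1-\rho)^{\lfloor s/K\rfloor/2}$. Here
\[
\sum_{s\ge1}q_s\le\frac{K}{1-\sqrt{1-\rho}}\le\frac{2K}{\rho},\qquad \sum_{s\ge1}q_s^2=\frac K\rho-1.
\]
\end{itemize}

\begin{lemma}\label{lem:solve}
Let $c_s=\tilde\eta+\beta^s\hat\eta/(1-\beta)$. Then $0<c_s\le\omega$ for $s\ge1$, and the solution of (\ref{eq:rec}) is
\begin{equation}\label{eq:solve}
\mb{X}_k=\mb{X}_0-\sum_{s=1}^k c_s\mb{M}_{k-s}\Phi_{k,s}.
\end{equation}
\end{lemma}

\begin{proof}
We have $c_0=\alpha\eta$, $c_1=(1+\alpha\beta)\eta$ and $c_{s+1}=(1+\beta)c_s-\beta c_{s-1}$. Since $\mb{X}_0\mb{W}_k=\mb{X}_0$, induction in (\ref{eq:rec}) gives (\ref{eq:solve}), together with the same formula for $\mb{V}_k$ with $c_{s-1}$ in place of $c_s$. For $s\ge1$, $c_s$ lies between $c_1$ and $\tilde\eta$.
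\end{proof}

\section{Proof of \algone{}}\label{app:one}

Let $\mb{R}_k$ have columns $\nabla f_i(\bx_k)$. Since $\mb{H}_k$ has columns $\nabla f_i(\mb{x}_{i,k})$, Assumptions~\ref{as:L}--\ref{as:G} give
\begin{equation}\label{eq:oracle}
\bar{\mb{R}}=\nabla f(\bx),\qquad \tn{\mb{R}\mb{P}}\le\zeta,\qquad \tn{\mb{H}-\mb{R}}\le r:=L\Xi+\delta,\qquad \tn{\mb{M}}\le G+\delta
\end{equation}
with $\delta=0$. We carry $\delta$ along for use in Appendix~\ref{app:two}. The two parts of the proof are (\ref{eq:solve}) multiplied by $\mb{J}$ and by $\mb{P}$.

\para{The average.}
Let $\mb{z}_k=\mb{x}_0-\tilde\eta\sum_{j<k}\bar{\mb{m}}_j$. Multiplying (\ref{eq:solve}) by $\mb{J}$ gives $\bx_k-\mb{z}_k=\sum_{s\ge1}(\tilde\eta-c_s)\bar{\mb{m}}_{k-s}$. By Fact~1 and the triangle inequality,
\begin{equation}\label{eq:lag}
\tn{\bx-\mb{z}}\le\mu\tn{\bar{\mb{M}}},\qquad \mu=\sum_{s\ge1}|\tilde\eta-c_s|=\frac{\beta|\hat\eta|}{(1-\beta)^2}.
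\end{equation}
Smoothness gives $f(\mb{z}_{k+1})\le f(\mb{z}_k)-\tilde\eta\nabla f(\mb{z}_k)^\top\bar{\mb{m}}_k+\frac L2\tilde\eta^2\|\bar{\mb{m}}_k\|^2$. Sum over $k$ and take expectations. Since $\mb{z}_k$ is determined before step $k$,
\begin{equation}\label{eq:descent}
2\langle\nabla f(\mb{z}),\bar{\mb{H}}\rangle\le\frac{2\Delta}{\tilde\eta N}+L\tilde\eta\tn{\bar{\mb{M}}}^2.
\end{equation}
Therefore
\begin{align*}
\Gamma+\tn{\bar{\mb{H}}}^2-r^2
&\overset{(a)}{\le}2\langle\nabla f(\bx),\bar{\mb{H}}\rangle
\overset{(b)}{\le}2\langle\nabla f(\mb{z}),\bar{\mb{H}}\rangle+2L\mu\tn{\bar{\mb{M}}}\,\tn{\bar{\mb{H}}}\\
&\overset{(c)}{\le}\frac{2\Delta}{\tilde\eta N}+\kappa\tn{\bar{\mb{M}}}^2+\tfrac12\tn{\bar{\mb{H}}}^2.
\end{align*}
Step $(a)$ expands $\tn{\bar{\mb{H}}-\bar{\mb{R}}}^2\le r^2$. Step $(b)$ uses Cauchy--Schwarz, smoothness and (\ref{eq:lag}). Step $(c)$ uses (\ref{eq:descent}), $2ab\le2a^2+\frac12b^2$ and $\kappa=L\tilde\eta+2L^2\mu^2$. By Fact~2 and $\tn{\bar{\mb{H}}}\le\tn{\mb{M}}\le G+\delta$, we obtain the first claim:
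\[
\Gamma\le\frac{2\Delta}{\tilde\eta N}+\frac{\kappa\sigma^2}{n}+\big(\kappa-\tfrac12\big)_+(G+\delta)^2+r^2.
\]

\para{The consensus error.}
Multiplying (\ref{eq:solve}) by $\mb{P}$ gives $\mb{X}\mb{P}=-\sum_{s\ge1}c_sS_s\mb{M}$. Fact~3 and the triangle inequality yield the second claim, $\Xi\le2K\omega(G+\delta)/\rho$. In particular, $r$ is finite.

For the last claim, split $\mb{M}=\mb{U}+\mb{H}$ in the same sum. The sequences $S_s\mb{U}$ are pairwise orthogonal: at each $k$ they involve noises of different steps, and the later noise is conditionally centered. Apply Pythagoras to them and the triangle inequality to the $S_s\mb{H}$. Since $\tn{\mb{H}\mb{P}}\le\zeta+r$ by (\ref{eq:oracle}), Fact~3 gives
\[
\Xi\le\omega\sigma\sqrt{K/\rho-1}+\frac{2K\omega}{\rho}(\zeta+r)=B+\frac{2K\omega}{\rho}\,r.
\]
If $K\omega\le\frac{\rho}{5L}$, then $r=L\Xi+\delta\le LB+\delta+\frac25r$, that is, $r\le\frac53(LB+\delta)$. Setting $\delta=0$ proves Theorem~\ref{thm:one}. \qed

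\section{Proof of \algtwo{}}\label{app:two}

It suffices to verify (\ref{eq:oracle}) with $\delta=(1-\lambda)\epsilon$. We treat the tracking error as a gradient bias, in the spirit of~\cite{ajalloeian}. The functions $\phi_i=\lambda f_i+(1-\lambda)f$ are $L$-smooth, have mean $f$, and satisfy $\nabla\phi_i-\nabla f=\lambda(\nabla f_i-\nabla f)$. For $k\ge1$, the tracker $\mb{y}_{i,k}$ is determined before step $k$. Hence, with $\mb{b}_{i,k}=(1-\lambda)(\mb{y}_{i,k}-\nabla f(\mb{x}_{i,k}))$,
\[
\mb{m}_{i,k}=\lambda\mb{g}_{i,k}+(1-\lambda)\nabla f(\mb{x}_{i,k})+\mb{b}_{i,k},\qquad
\mb{h}_{i,k}=\nabla\phi_i(\mb{x}_{i,k})+\mb{b}_{i,k}.
\]
Let $\mb{R}_k$ have columns $\nabla\phi_i(\bx_k)$ for $k\ge1$. At $k=0$ we have $\mb{m}_{i,0}=\mb{g}_{i,0}$, so we keep $\mb{R}_0$ from Appendix~\ref{app:one} and set $\mb{b}_{i,0}=\mb{0}$.

The first two relations in (\ref{eq:oracle}) follow from the properties of $\phi_i$. The last two follow from the triangle inequality, because $\E\|\mb{b}_{i,k}\|^2\le\delta^2$ by Assumption~\ref{as:y} and $\|\nabla f\|\le G$ by Assumption~\ref{as:G}. Appendix~\ref{app:one} with $K=1$ now proves Theorem~\ref{thm:two}. \qed

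\end{document}
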